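# How Local Can Local Search Be? Square-Root Thresholds for Metric Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical guarantees for local search in clustering let a single move reassign points among all k clusters. Many heuristics allow much less. The LOCALSEARCH algorithm of O'Callaghan, Mishra, Meyerson, Guha and Motwani lets only one center receive points. We ask how many are needed.

In general metrics, with centers drawn from a finite feasible set, the answer is Θ(√k). With t ≥ 2 receiving centers, the locality gap of k-Median is Θ(1+√k/t). With the move of LOCALSEARCH it is Θ(k). For squared distances the gap is infinite when t ≤ √k/3 and constant when t ≥ 13√k+7. For squared distances in $\mathbb R^d$, a constant gap takes $2^{\Theta(d)}$ receivers. We also give datasets on which LOCALSEARCH itself, with probability 0.99, returns exactly k centers and is off by an arbitrarily large factor.

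## 1 Introduction

Local search is attractive for large datasets because each step changes little. In the theory of clustering, "little" means that few centers are opened or closed, after which every point goes to its nearest center. Such a step can still alter every cluster. Heuristics are often more frugal: they merge two clusters and split a third, or they re-solve a handful of clusters and leave the others alone.

The algorithm LOCALSEARCH [11] is a clean example. It charges a facility cost z for each center and searches for a z that yields k centers. Its only move, taken from Charikar and Guha [2], picks a center x, moves points to x, and closes centers whose members have all gone to x. It is offered in [11] as the constant-factor k-Median subroutine of a streaming algorithm, although the guarantee cited there concerns facility location. This paper determines what such frugality costs.

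**The Locality Problem** Call a center a *receiver* of a move if it is opened or gains a point, and a *donor* if it is closed or loses a point. The *locality gap* of a family of moves is the worst ratio between the cost of a local optimum with k centers and the best cost with k centers. How does the gap depend on the numbers of receivers and donors? We consider both the sum of distances (k-Median) and the sum of squared distances (SSQ).

**Overview of Results** In general metrics the gaps are as follows.

| Moves | k-Median | SSQ |
|---|---|---|
| the move of LOCALSEARCH | Θ(k) | ∞ for k ≥ 9 |
| t ≥ 2 receivers | Θ(1+√k/t) | ∞ if t ≤ √k/3; O(1) if t ≥ 13√k+7 |
| re-solve any τ ≤ √k/4 clusters | ∞ | ∞ |
| re-solve any τ clusters, 14√k+11 ≤ τ ≤ k | Θ(k/τ) | Θ((k/τ)²) |

In the last three rows, the upper bounds use only moves that exchange at most one center. The lower bounds allow as many exchanges as the limit permits.

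For SSQ in $\mathbb R^d$, we show that $2^{O(d)}$ receivers suffice for a constant gap. Every fixed gap requires $2^{\Omega(d)}$ receivers, and hence $k^{\Omega(1)}$ when the dimension is unrestricted.

A bad local optimum might never be reached, so we also follow LOCALSEARCH through its initialization, sampling and binary search. It can be off by a factor Ω(k) for metric k-Median. For Euclidean SSQ on n points it can be off by Ω(n), with k and the dimension fixed at large constants. It is therefore not a constant-factor approximation for either objective.

All our bounds take centers from a finite feasible set, which in the lower bounds is the dataset, as in [11]. The upper bounds concern exact local optima, and we make no claims about running time.

Section 2 gives the definitions, Section 3 the upper bounds, and Section 4 the lower bounds.

**Related Work** The closest result is the analysis of Charikar and Guha [2]. In a metric, a local optimum of their move has service cost at most $F^*+C^*$ and facility cost at most $F^*+2C^*$, where $F^*$ and $C^*$ are the facility and service costs of any other solution. So a local optimum with k centers is within a factor $1+2\ell/(k-\ell)$ of the best solution with ℓ < k centers. This gives nothing at ℓ = k.

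Arya et al. [1] proved that single swaps have gap 5 for k-Median. Kanungo et al. [10] and Gupta and Tangwongsan [8] proved constant gaps for SSQ. A modified potential improves the k-Median constant [3], and larger swaps give approximation schemes in fixed dimension [4, 7]. All of these analyses allow unlimited reassignment. We do not improve their constants. We show that a constant survives with O(√k) receivers and no fewer.

Decomposition heuristics [9, 12] repeatedly re-solve a few clusters. Our lower bounds apply to their local optima even if every subproblem is solved exactly. We know of no earlier bounds in terms of receivers or donors.

We borrow several ideas. The pairing of centers by distance and inequality (4) follow [8]. Treating near and far ranks separately, with random landmarks for the far ones, follows Thorup and Zwick [13]. Our bad datasets place points between local and optimal centers, as the grid examples of [8, 10] do. Codes with many words in a small ball were used for lower bounds in [5]; the simple kind we need comes from the standard random ensemble [6].

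## 2 Preliminaries

A dataset N is a finite set of points in a metric space. Each point j has a positive integer weight $w_j$, its multiplicity, and n is the total weight. We write $c(x,y)=d(x,y)^p$, where p = 1 for k-Median and p = 2 for SSQ. A finite set F of feasible centers is given.

A solution consists of a set $S\subseteq F$ and an assignment of the points to S. Let $N_s$ be the cluster of s, and let $a_j=c(j,s)$ for $j\in N_s$. The cost of the solution is $C=\sum_j w_ja_j$. OPT is the least cost with k centers from F. We assume k ≥ 2.

**Definition 1 (Stable Solutions)** *A (t,u)-move is a change of solution with at most t receivers and at most u donors. A solution with k centers is* strongly (t,u)-stable *if no (t,u)-move leads to a cheaper solution with at most k centers. It is* (t,u)-stable *if this holds for the moves that open at most one center and close at most one. We omit u when u = k.*

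**Definition 2 (τ-Optimal Solutions)** *A solution is τ-optimal if no set of at most τ of its clusters can be replaced, at lower cost, by at most as many clusters on the same points.*

A strongly (τ,τ)-stable solution is τ-optimal. A τ-optimal solution is (t,u)-stable whenever t+u ≤ τ.

The saving from opening x, and the price of sending the members of s to a set T, are
$$A(x)=\sum_j w_j\,(a_j-c(j,x))^+,\qquad R(s,T)=\sum_{j\in N_s}w_j\,(c(j,T)-a_j)^+ .$$
Let $A_u(x)$ be the largest contribution to A(x) of at most u clusters. The gain function of [2, 11] is
$$gain(x)=A(x)-z\cdot\mathbf 1[x\notin S]+\sum_{s\in S\setminus\{x\}}(z-R(s,x))^+ .$$
It is the largest decrease in $z|S|+C$ obtainable with x as the only receiver.

**Definition 3 (Gain-Stable Solutions)** *A solution is gain-stable if, for some z ≥ 0, gain(x) ≤ 0 for all x ∈ F.*

A gain-stable solution is 1-stable. It also satisfies $A(x)\le z\le R(s,s')$ for all x ∈ F and distinct $s,s'\in S$.

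**Claim 1** *A (t,u)-stable solution assigns each point to a nearest center. Moreover, let s ∈ S, x ∈ F and $T\subseteq S\setminus\{s\}$ with |T| ≤ t−1. Then $N_s$ and any u−1 other clusters together contribute at most $R(s,T\cup\{x\})$ to A(x).*

**Proof:** Reassigning one point is a (1,1)-move, which gives the first statement. It also gives A(x) = 0 for x ∈ S. For x ∉ S, open x, close s, and send each member of s to its nearest center in $T\cup\{x\}$. In the other u−1 clusters, move the points that prefer x. The cost changes by $R(s,T\cup\{x\})$ minus the stated contribution. □

## 3 The Quality of Stable Solutions

Throughout this section S is a (1,1)-stable solution with k centers, and O is an optimal set of k centers. Let o(j) be the center of j in O, and put
$$\alpha_j=d(j,S),\qquad \beta_j=d(j,O),\qquad b_j=\beta_j^p .$$
We write B = OPT. Let $B_s$ and $B^o$ be the sums of $w_jb_j$ over $N_s$ and over $\{j:o(j)=o\}$, respectively.

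### 3.1 Free Centers

We first set aside the centers that already sit near an optimal one. Let ν(s) be a nearest other center of S to s, and let $\delta_s=d(s,\nu(s))$. Say that s *captures* o ∈ O if $d(s,o)<\delta_s/3$. By the triangle inequality, no o is captured twice.

Let $S_0$ be the set of *free* centers, which capture nothing, and let $m=|S_0|$. The set $O_0$ of uncaptured optimal centers has size at most m.

If $j\in N_s$ and s does not capture o(j), then
$$\delta_s\le 3(\alpha_j+\beta_j).\tag{1}$$
Call $j\in N_s$ a *stray* if o(j) is captured by some $s'\ne s$. In that case $\alpha_j\le d(j,s')\le\beta_j+d(s,s')/3$ and $d(s,s')\le 2d(j,s')$. Hence $d(s,s')\le6\beta_j$, and a stray satisfies
$$\delta_s\le6\beta_j,\qquad \alpha_j\le3\beta_j.\tag{2}$$

**Claim 2** *If A(x) ≤ Z for all x ∈ F, then C ≤ 57B + 12mZ.*

**Proof:** Call s and o *partners* if o is the only center that s captures. Since |O| = |S|, at most m centers of S capture two or more. So at most 2m centers of O have no partner.

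Let U be the cost in S of the points whose two centers are not partners. The points of a partnerless o cost at most $B^o+A(o)$. Every other point counted in U is a stray. Thus $U\le 9B+2mZ$.

For partners s and o, moving all of $N_s$ to o does not lower the cost. If $j\in N_s$ and $o(j)\ne o$, then (1) gives $d(j,o)\le2\alpha_j+\beta_j$, so $c(j,o)-a_j\le5a_j+3b_j$. Summing over all partners yields $C-U\le5U+3B$. □

It remains to bound mZ. For $s\in S_0$ and $o\in O_0$, the *cell* (s,o) is the set $\{j\in N_s:o(j)=o\}$, which may be empty. Each member of a free center is a stray or lies in a cell.

For each $o\in O_0$, order $S_0$ by distance from o, breaking ties arbitrarily. The *rank* of (s,o) is the position of s in this order. A set $T\subseteq S\setminus\{s\}$ *covers* (s,o) if it contains a center that precedes s. Every j in a covered cell satisfies
$$d(j,T)\le\beta_j+d(o,s)\tag{3}$$
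and therefore
$$d(j,T)\le\alpha_j+2\beta_j.\tag{4}$$

### 3.2 Few Receivers

For k-Median, the saving from opening o almost exactly balances, on average, the price of moving a neighboring cluster to o. The proof below shows that even a small covered fraction tips this balance.

**Theorem 1** *For k-Median, a gain-stable solution with k centers costs O(k)·OPT. For t ≥ 2, a t-stable solution costs O(1+√k/t)·OPT.*

**Proof:** In the first case let t = 1 and let z be the facility cost. In the second let $z=\max_xA(x)$. Let $W_s$ be the weight of $N_s$. In both cases, using Claim 1 for the second,
$$A(x)\le z\le R(s,\nu(s))\le W_s\delta_s\qquad\text{for all }x\in F,\ s\in S .$$
By Claim 2 we may assume mz > 12B.

Let $\pi_{so}$ be the weight of the cell (s,o) divided by $W_s$. By (2), the strays in $N_s$ weigh at most $6B_s/\delta_s\le6W_sB_s/z$. With all sums taken over $S_0$ and $O_0$,
$$\sum_o\pi_{so}\ge1-\frac{6B_s}{z},\qquad \sum_{s,o}\pi_{so}\ge m-\frac{6B}{z}\ge\frac m2.\tag{5}$$

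*Stability limits what can be covered.* For each free s, choose any $T_s\subseteq S\setminus\{s\}$ of size at most t−1. Let $\gamma_s$ be the sum of $\pi_{so}$ over the cells that $T_s$ covers. Put
$$\gamma_{so}=\max(\gamma_s,\pi_{so}),\qquad Y_{so}=W_s\,d(s,o)\ge z/3,\qquad Y_o=\sum_s\pi_{so}Y_{so}.$$

Each j in the cell (s,o) has $a_j-b_j\ge d(s,o)-2b_j$. Summing over the cells of o gives $A(o)\ge Y_o-2B^o$.

In $R(s,T_s\cup\{o\})$, the points of (s,o) and of the covered cells pay at most $2b_j$ per unit weight. All other points pay at most d(s,o). Claim 1 now gives
$$Y_o\le(1-\gamma_{so})Y_{so}+2B_s+2B^o.$$

Multiply by $\pi_{so}/Y_{so}$ and sum over s. Write $\kappa_o=\sum_s\pi_{so}$ and $G_o=\sum_s\pi_{so}\gamma_{so}$, so that $G_o\le\kappa_o$. Cauchy–Schwarz gives $Y_o\sum_s\pi_{so}/Y_{so}\ge\kappa_o^2$, and so
$$\kappa_o^2-\kappa_o+G_o\le\frac6z\Big(\sum_s\pi_{so}B_s+\kappa_oB^o\Big).$$

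Let $e_o=\frac6z(\sum_s\pi_{so}B_s+B^o)$. We claim that $\kappa_o-1+G_o\le2e_o$.

- If $\kappa_o\le1$, this follows from $\kappa_o-1\le\kappa_o^2-\kappa_o$.
- If $\kappa_o>1$, division by $\kappa_o$ gives $\kappa_o-1+G_o/\kappa_o\le e_o$. Add to this $G_o-G_o/\kappa_o\le\kappa_o-1\le e_o$.

Now sum over o, using (5), $|O_0|\le m$ and $\sum_oe_o\le12B/z$. The result is $\sum_oG_o\le30B/z$. With (5) once more, we obtain
$$\sum_{s,o}\pi_{so}^2\le\frac{30B}{z},\qquad\sum_s\gamma_s\le\frac{36B}{z}\tag{6}$$
for every choice of the sets $T_s$.

*One receiver.* There are at most m² cells, so (5) implies $\sum\pi_{so}^2\ge1/4$. Thus z ≤ 120B, and Claim 2 gives C ≤ (57+1440k)B.

*Several receivers.* Let $\mu=\min(m,(t-1)\sqrt m)$. By (5), one of the following three classes of cells has π-mass at least m/6.

1. *Rank 1.* There are at most m such cells, so $\sum\pi_{so}^2\ge m/36$.
2. *Rank between 2 and √m+1.* There are at most $m\sqrt m$ such cells. At most m/12 centers have more than $12\sqrt m$ of them, and these centers carry mass at most m/12. For every other s, cover its t−1 heaviest cells of this class (or all, if there are fewer), using one center for each. Then $\sum_s\gamma_s\ge\mu/144$.
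3. *Rank above √m+1.* Form $T_s$ from t−1 independent uniform draws from $S_0$, discarding s. Each such cell is covered with probability at least $1-e^{-(t-1)/\sqrt m}\ge\mu/(2m)$. So some choice has $\sum_s\gamma_s\ge\mu/12$.

In each case (6) gives μz = O(B). Hence $mz=O(1+\sqrt k/t)B$, and Claim 2 finishes the proof. □

In particular, if LOCALSEARCH is run until no gain is positive and ends with k centers, it is within O(k) of the best k-Median solution on its feasible centers.

### 3.3 Many Receivers

For squared distances the balance above fails, and nearly all the cost must be covered. This takes O(√k) receivers. The same argument lets us limit the donors.

**Theorem 2** *Let p ∈ {1,2}, t ≥ 13√k+7 and u ≥ √k+2. Every (t,u)-stable solution costs $O(1+(k/u)^p)\cdot$OPT. In particular, every t-stable solution costs O(OPT).*

**Proof:** Let $z=\max_xA_{u-1}(x)$ and $K=\lceil k/(u-1)\rceil$, so that A(x) ≤ Kz. Let
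$$\Phi=\sum_jw_j\big((\alpha_j+2\beta_j)^p-\alpha_j^p\big)\ge B .$$
For p = 1 we have Φ = 2B, and for p = 2 we have $\Phi\le4\sqrt{BC}+4B$. We will show that mz = O(Φ). Claim 2 then gives C = O(KΦ), whence $C=O(K^pB)$.

Assume m ≥ 1 and let $g=\lceil\sqrt m\rceil\le u-1$. Any g cells of one o have total cost at most $z+B^o$, by the definition of z.

Form a set Λ from $\lceil9\sqrt m\rceil$ independent uniform draws from $S_0$. For i ≥ 1, a cell (s,o) with rank in $(ig,(i+1)g]$ is left uncovered by $\Lambda\setminus\{s\}$ with probability at most $e^{-9i}$. We can therefore fix Λ so that the uncovered cells of rank above g have total cost at most
$$\sum_{i\ge1}e^{-9i}(mz+B)\le\frac{mz+B}{8000}.$$

Call a free center *good* if it has at most one cell of rank 1 and at most 4g cells of rank at most g. At most m/2 centers fail the first test and at most m/4 fail the second. So at least m/4 are good.

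For good s, let $T_s$ consist of ν(s), the set $\Lambda\setminus\{s\}$, and one covering center for each cell of s with rank in [2,g]. Then $|T_s|\le13\sqrt m+6\le t-1$. Per unit weight, a member j contributes to $R(s,T_s)$ at most

- $81b_j$ if it is a stray, by (2);
- $(\alpha_j+2\beta_j)^p-\alpha_j^p$ if its cell is covered, by (4);
- $27a_j+21b_j$ in every case, since (1) gives $d(j,\nu(s))\le4\alpha_j+3\beta_j$.

Let $P_s$ be the rank-1 cell of s, or the empty set if there is none. Let $E_s$ be the contribution of $N_s\setminus P_s$ to $R(s,T_s)$. The three bounds give
$$\sum_{s\text{ good}}E_s\le\frac{27}{8000}\,mz+O(\Phi).$$

If $P_s$ is the cell (s,o), then Claim 1 with x = o gives $\sum_{P_s}w_j(a_j-b_j)\le E_s+\sum_{P_s}w_jb_j$. So $P_s$ costs at most $E_s+2B_s$. Claim 1, applied to the x that defines z, also gives $z\le R(s,T_s)$. Hence
$$z\le E_s+27(E_s+2B_s)+21B_s=28E_s+75B_s.\tag{7}$$
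Summing over the good centers yields $mz/4\le mz/10+O(\Phi)$, as required.

The last statement follows because a move never has more than k donors. □

In low dimension, a net can take the place of the landmarks.

**Theorem 3** *There is an absolute constant $K_0$ such that, for SSQ in $\mathbb R^d$ and $t\ge K_0^d$, every t-stable solution costs O(OPT). The ratio depends on neither k nor d.*

**Proof:** Let $\theta=10^{-4}$ and $z=\max_xA(x)$. At least m/2 free centers have at most one cell of rank 1. For such an s, take a maximal $\theta\delta_s$-separated subset of the other centers within distance $\delta_s/\theta$ of s. Add ν(s) to form $T_s$. A volume bound gives $|T_s|\le1+(3/\theta^2)^d$.

If j lies in a cell of s of rank at least 2, some $s'\neq s$ has $d(j,s')\le\alpha_j+2\beta_j$. Either $T_s$ has a center within $\theta\delta_s$ of $s'$, or $\delta_s<\theta\,d(s,s')\le2\theta(\alpha_j+\beta_j)$. In both cases, using (1), $d(j,T_s)\le(1+3\theta)\alpha_j+3\beta_j$. So j pays at most $8\theta a_j+O(b_j)$ per unit weight.

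Inequality (7) holds as before, and summing it gives $mz/2\le224\,\theta C+O(B)$. By Claim 2, $C\le5376\,\theta C+O(B)$, so C = O(B). □

## 4 Worst-Case Datasets

In this section F = N. We will certify stability as follows.

**Claim 3** *Suppose that S has nonempty clusters and assigns points to nearest centers. Suppose also that $A_u(x)\le z\le R(s,T)$ for all x ∈ F, s ∈ S and nonempty $T\subseteq F\setminus\{s\}$ with |T| ≤ t. Then S is strongly (t,u)-stable. If u = k, it is also gain-stable.*

**Proof:** In a (t,u)-move, a point saves only by going to a new center. Each new center accounts for savings of at most z, and each closed center for increases of at least z. So the move does not lower $z|S|+C$. □

The hypotheses survive if we add distant isolated points, each its own center. This does not lower the ratio to OPT, so we may pad an example to any larger k.

### 4.1 Datasets from Bipartite Graphs

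Take a connected D-regular bipartite graph with sides S and O, each of size v, and let 0 < ε ≤ 1. The dataset has a point of weight 1 for each s ∈ S and a point $j_{so}$ of weight ω for each edge so. The points $j_{so}$ with a common o form a *group*.

Join $j_{so}$ to s by a link of length 1, and to the rest of its group by links of length ε. Use the shortest-path metric. Then $j_{so}$ is at distance

- 1+ε from the other neighbors of o;
- at least 3 from the points of S not adjacent to o;
- at least 2 from every point of another group.

The solution S costs ωvD. Opening one point in each group shows that
$$\mathrm{OPT}\le\omega v(D-1)\epsilon^p+2^pv.\tag{8}$$
A new center helps only its own group, which meets each cluster at most once. Hence
$$A(x)\le\omega\big(D-(D-1)\epsilon^p\big),\qquad A_u(x)\le\omega u.\tag{9}$$

**Theorem 4** *In general metrics there are solutions with k centers that have the following ratios to OPT.*

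1. *For k-Median: gain-stable, with ratio Ω(k).*
2. *For k-Median: strongly t-stable, with ratio Ω(1+√k/t).*
3. *For SSQ and 1 ≤ t ≤ √k/3: gain-stable and strongly t-stable, with arbitrarily large ratio.*
4. *For either objective and t+u ≤ √k/2: strongly (t,u)-stable, with arbitrarily large ratio.*
5. *For either objective: strongly (k,u)-stable, with ratio $\Omega((k/u)^p)$.*

**Proof:** An optimal solution has ratio 1, so we may ignore the ranges in which the claimed bound is constant.

*Part 1.* Let S and O be copies of $\mathbb F_2^r\setminus\{0\}$ with r ≥ 3, and join s to o when $\langle s,o\rangle=1$. Then $v=2^r-1$ and $D=2^{r-1}$, and two vertices of S share D/2 neighbors. Take ω = 1 and ε = 2/(D−1).

By (9), A(x) ≤ D−2. If x lies in a group, at least D−1 members of s lie outside that group, so R(s,x) ≥ D−1. If x is another point of S, then D/2 members of s pay at least 2, so R(s,x) ≥ D. Claim 3 applies, and by (8) the ratio is at least D/4 > v/8. Take the largest v ≤ k and pad.

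*Parts 2–4.* Use the incidence graph of the projective plane of order q, where q is the largest power of two with $v=q^2+q+1\le k$. Then D = q+1 > √k/2.

Two vertices of S share exactly one neighbor. So each x ≠ s is at distance less than 2 from at most one member of s, and
$$R(s,T)\ge\omega(2^p-1)(D-t)\qquad\text{for }|T|\le t .$$
We combine this with (8), (9) and Claim 3.

- For part 2, with t < D, take ω = 1, ε = t/(D−1) and z = D−t. The ratio is at least D/(t+2).
- For part 3, take z = ωD. This is valid because t ≤ 2D/3.
- For part 4, take z = ωu. This is valid because u ≤ D−t.

In the last two cases ε and ω are unconstrained. The ratio tends to infinity as ε → 0 and ω → ∞.

*Part 5.* Assume u ≤ k/2. Use the complete bipartite graph with v = D = k and ε = u/(k−u). A permitted move closes some number i ≤ u of centers and opens at most i. Each new center saves at most ωu.

Each closed center has at least k−u members whose groups contain no new center. These go to distance at least 1+ε and pay at least $\omega(k-u)\epsilon=\omega u$ in total. So S is strongly stable. For large ω the ratio is at least $\epsilon^{-p}\ge(k/2u)^p$. □

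Theorems 1, 2 and 4 establish the table in Section 1. For the upper bound in its last row, apply Theorem 2 with $t=\lceil13\sqrt k\rceil+7$ and u = τ−t. Then u ≥ max(√k+2, τ/14).

### 4.2 High-Dimensional Euclidean Datasets

For Euclidean examples we replace the graphs above by a code.

**Claim 4** *Fix 0 < ε < 1. Let d be large, and let r be the largest odd integer with r ≤ εd/6. Some linear code in $\mathbb F_2^d$ has minimum distance at least (1−ε)r and contains $D\ge2^{\epsilon r}/32$ words of weight r whose supports pairwise share at most εr positions.*

**Proof:** Let H be the number of words of weight below (1−ε)r. Since $\binom d{i-1}\le\frac15\binom di$ for i ≤ r, we have $H\le2\cdot5^{-\epsilon r}\binom dr$. Choose h with $4H\le2^h<8H$, and take the kernel of a uniformly random h×d matrix. It has the required distance with probability at least 3/4.

Distinct nonzero words fall in the kernel pairwise independently. The number X of codewords of weight r has mean $\mu=2^{-h}\binom dr\ge5^{\epsilon r}/16$. By Chebyshev's inequality, X ≥ μ/2 with probability 1−o(1).

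With $i=\lceil\epsilon r\rceil$, two random r-sets share more than εr positions with probability at most $\binom ri(r/d)^i\le(e/6)^i\le2^{-\epsilon r}$. So with probability at least 3/4, the number Y of such pairs of codewords is at most $2\mu^22^{-\epsilon r}$.

Fix a code for which all three events hold. Turán's theorem supplies $X^2/(X+2Y)\ge\min(\mu/4,\,2^{\epsilon r}/32)=2^{\epsilon r}/32$ words that contain no such pair. □

**Theorem 5** *For every G there is ρ > 0 with the following property. For all large d and all $k\ge2^d$, some dataset in $\mathbb R^d$ has a strongly $\lfloor2^{\rho d}\rfloor$-stable SSQ solution with k centers and cost at least G·OPT > 0.*

**Proof:** Choose η ≤ 1/2 with $12\eta^2\le1/G$. Let $\theta=\eta^2/4$, $\epsilon=\theta^2/2$ and $a=(1-\eta)^2$. View the code of Claim 4 as a set of 0/1 vectors scaled by $1/\sqrt r$. Distinct codewords are then at squared distance at least 1−ε.

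Let S and O be the codewords of odd and even weight. Both sets have the same size $v\le2^d$. Join s to o if they differ by one of the D special words. Edges have length 1, and two edges leaving one vertex have inner product in [0,ε].

The dataset consists of S and the points $j_{so}=(1-\eta)o+\eta s$ for all edges, each of weight 1. Note that $\|j_{so}-s\|^2=a$. For $s'\ne s$ and $o'\ne o$, expanding the squares gives
$$\begin{aligned}
\|j_{so}-s'\|^2&\ge1-\epsilon-\eta(1-\eta)\ge a,\\
\|j_{so}-j_{s'o'}\|^2&\ge1-\epsilon-2\eta(1-\eta)\ge a,\\
\|j_{so}-j_{so'}\|^2&\ge2(1-\epsilon)a\ge a,\\
\|j_{so}-j_{s'o}\|^2&\in[\eta^2,2\eta^2].
\end{aligned}$$
So s is a nearest center of $j_{so}$, and $A(x)\le Da-(D-1)\eta^2$ for every x.

Fix s and a feasible x ≠ s, and let $y=\|x-s\|\ge1-\eta$. A member $j_{so}$ with $\langle o-s,x-s\rangle\le\theta y$ pays at least $y^2-2\theta y\ge a-\eta^2/2$ to move to x.

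Suppose that M members violate this condition. The sum of their vectors o−s has norm at least Mθ and squared norm at most $M+M^2\epsilon$. Hence M ≤ 1/ε. For $|T|\le\epsilon\eta^2D/4$ we conclude that
$$R(s,T)\ge(D-|T|/\epsilon)(a-\eta^2/2)\ge Da-\tfrac34D\eta^2 .$$
Once D ≥ 4, Claim 3 applies with $t=\lfloor\epsilon\eta^2D/4\rfloor=2^{\Omega(d)}$.

The solution costs vDa. One center next to each o costs at most $v(2\eta^2D+4)\le3\eta^2vD$ for large d. The ratio is at least $1/(12\eta^2)\ge G$. Finally, pad to k centers. □

Taking $d=\lfloor\log_2k\rfloor$ shows that $k^{o(1)}$ receivers never give a constant gap for Euclidean SSQ. We have not determined the best exponent of k in this case. Theorem 2 shows that 1/2 suffices.

### 4.3 Running LOCALSEARCH

We now lead the algorithm of [11] into a bad solution. These are the features of it that we use.

**Algorithm LOCALSEARCH (summary)**

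1. Set $z_{min}=0$ and $z_{max}=\sum_jw_jc(j,x_0)$ for an arbitrary $x_0\in N$. The facility cost z is always the midpoint of $[z_{min},z_{max}]$.
2. Scan the n points in random order. Open the first, and open each later point j with probability min(1, c(j,S)/z).
3. Sample the feasible centers uniformly from the data.
4. While |S| ≠ k and $z_{min}$ is not within a fixed factor of $z_{max}$, make one or more *passes*. A pass tests every feasible x. When gain(x) > 0, it performs the move and assigns points to nearest centers. After the passes, set $z_{max}=z$ if |S| < k, and $z_{min}=z$ if |S| > k.
5. In Euclidean space, move each center to the mean of its cluster.

In step 3 we use the sample size from Theorem 4 of [11]. This is $8\log(2k/\delta)$ divided by the fraction of the data in the smallest optimal cluster, for any δ ∈ (0,1). Our argument does not depend on the order of the tests or on the stopping tolerances.

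**Theorem 6** *On each of the following datasets, with probability at least 0.99, LOCALSEARCH returns exactly k centers with the stated cost.*

1. *For infinitely many k, a metric k-Median dataset, with cost Ω(k)·OPT.*
2. *For k = 4406 and infinitely many n, an SSQ dataset in $\mathbb R^{4404}$, with cost Ω(n)·OPT.*

**Proof:** We start from a stable solution $S^*$ and attach decoy points. They force $S^*$ to open while z is large, and later receive centers of their own.

*The base.* We need a dataset $N_0$, a set $S^*\subseteq N_0$ of size v and an integer λ with these properties.

- (i) $A(x)<\lambda\le R(s,x)$ for all $x\in N_0$ and $s\in S^*\setminus\{x\}$.
- (ii) All costs within $N_0$ are at most 8, and c(s,y) ≥ 1/2 for $s\in S^*$ and y ≠ s. Each point has a unique nearest center in $S^*$.
- (iii) Each cluster has weight in [λ,2λ]. For $x\in N_0\setminus S^*$, the points j with $c(j,x)\le c(j,S^*)$ weigh at most 2λ.

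For part 1, the dataset of Theorem 4(1), before padding, has these properties with λ = D−1.

For part 2, let $S^*=\{(\pm1,0),(0,\pm1)\}$, with unit weights. Add the eight points $(\pm1,\pm(1-\eta))$ and $(\pm(1-\eta),\pm1)$, each of weight ω, where $\eta=\omega^{-1/2}$. A new center helps only the two points at its corner of the square, so A(x) < 2ω. For any x ≠ s, some heavy member of s is at squared distance at least 4−o(1) from x, so $R(s,x)\ge(3-o(1))\omega$. The properties thus hold with λ = 2ω for large ω. Here $S^*$ costs $8\omega(1-\eta)^2$, while one center per corner costs at most 16.

*The attachments.* To *attach* y to s at length ℓ means that $c(y,x)=\ell+c(s,x)$ for every x ≠ y. In a metric we add a pendant link. For Euclidean SSQ we displace s by $\sqrt\ell$ along a new coordinate.

Attach L = 1100 *leaves*, each of weight λ and length 1, to every $s\in S^*$. The leaves and $N_0$ form the *core*. Its weight is at most (L+2)λv, and costs within it are at most 10.

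Attach two *remote* points as well. The point f has weight 1 and length 1000λ. The point f′ has length M, and its weight W equals that of all other points together.

Set k = (L+1)v+2. Opening every attached point shows that OPT is at most the optimum of the base. It suffices to show that the algorithm ends with $S^*$ and all the attached points open. Step 5 then changes nothing in part 2, by symmetry, and there n = Θ(ω).

*Steps 1–3.* For every $x_0$, the initial $z_{max}$ is WM+O(1) as M → ∞. We can therefore choose M arbitrarily large so that repeated halving of $z_{max}$ reaches a value $z_0$ with
$$\max\big(\lambda/2,\ \max_{x\in N_0}A(x)\big)<z_0<\lambda,$$
where A refers to the base solution.

Costs among the points other than f′ do not depend on M. So step 2 opens at most two centers, with probability tending to 1 as M grows.

Since OPT < 1000λ, the point f is an optimal cluster by itself. Step 3 thus draws at least $8n\ln(2k)$ samples. There are at most k² distinct points, and all become feasible except with probability $k^2(2k)^{-8}$. We assume from now on that both events occur.

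*While z ≥ 100λ, every pass ends with fewer than k centers.* Consider the last test of a core point x in the pass. Call another core center *light* if its members lie in the core and weigh at most 3λ. A light center y has R(y,x) ≤ 30λ. If there are two light centers, then gain(x) ≥ z−60λ > 0 and all light centers close.

So at most one light center survives the test. At most (L+2)v/3+2 other core centers were not light. Counting x and the remote points, the pass ends with at most (L+2)v/3+6 < k centers.

Hence z keeps halving, with $z_{min}=0$. In particular there are passes at $2^9z_0$ and $2^8z_0$, both of which lie in (128λ, 512λ). From the end of the very first pass, all assignments are to nearest centers.

*The first pass at $2^9z_0$ opens $S^*$, f and f′.* A remote point is open after its test and never closes, because its length exceeds z.

Suppose $s\in S^*$ is closed when tested. Each closed leaf of s adds at least λ/2 to A(s). Each open leaf y of s has R(y,s) ≤ λ, so it adds at least z−λ to the gain. Thus gain(s) ≥ 550λ−z > 0. Whether or not s was open before, after its test it is open and its leaves are closed.

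Through the passes at $2^9z_0$ and $2^8z_0$, the center s then stays open and has at most one open leaf. Indeed, its closed leaves are its members, so $R(s,x)\ge(L-2)\lambda/2>z$ for all x ≠ s. An open leaf of s has no member but itself, so it closes whenever another leaf opens.

*The next pass closes everything else.* By (iii), every open core center outside $S^*$ now has members of weight at most 2λ, all in the core. Moving them to any $s\in S^*$ costs at most 20λ < z. So the first test of a point of $S^*$ leaves exactly $S^*\cup\{f,f'\}$ open.

In this state A(x) ≤ λ for all x, and closing any center costs at least 549λ. Nothing changes while z > λ, and the halving continues down to $z_0$.

*At $z_0$ exactly the leaves open.* Consider any state in which the open centers are $S^*$, f, f′ and some leaves. The base points keep their clusters. We check that R(y,x) ≥ λ for every open y and every x ≠ y.

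- If y is an attached point, its own weight and length give the bound.
- If $y\in S^*$, and x lies in $N_0$ or is attached to another center, the bound follows from (i).
- If $y\in S^*$ and x is attached to y, every base member pays at least 1 per unit weight, and the bound follows from (iii).

Since $\lambda>z_0$, no center closes, and $gain(x)=A(x)-z_0$ for closed x. This is positive exactly when x is a leaf. After one pass there are k centers and no gain is positive, so the algorithm stops. □

These datasets depend on near-ties, in which a tight natural cluster is split among several distant centers. They do not conflict with the good results reported in [11] on well-separated data. They do show that the reassignment rule decides the worst case. For metric k-Median, a second receiver improves the gap from Θ(k) to Θ(√k), and Θ(√k) receivers make it constant.
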